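# An Eigenvalue Criterion for Transferability between Directed Graphs and Regular Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a directed graph with nonnegative weights whose Laplacian resolvent is $\delta$-close to that of a regular diffusion, such as heat flow on a closed manifold or on a balanced coarse graph. On bounded time intervals, we bound the distance between the two heat kernels from above and below in terms of $\delta$ and the eigenvalues of the graph. The departure from normality does not enter. The graph otherwise enters only through the norm of its heat semigroup, which is one for balanced graphs. If this norm stays bounded, all networks with Laplace transform filters transfer along a sequence of graphs exactly when $\delta\to0$ and the eigenvalues outside a fixed cone have real parts tending to infinity.

## 1. Introduction

A graph convolutional network is **transferable** if it produces similar outputs on different descriptions of the same object (Levie et al., 2019; Ruiz et al., 2023). Koke et al. (2024) proposed to compare such descriptions through their heat kernels $e^{-tL}$, and showed that networks with Laplace transform filters transfer when these kernels are close. The approach includes directed graphs and has been developed further by Koke et al. (2026).

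What one can usually verify is closeness of the resolvents $(L+1)^{-1}$ (Post, 2012; Koke, 2026). On undirected graphs, the spectral theorem turns this into closeness of heat kernels. On directed graphs of growing size it is unclear when the same step is valid, because eigenvalues generally say little about functions of non-normal matrices (Trefethen & Embree, 2005).

Koke et al. (2024) address this step twice. Their Theorem 3.7 uses the resolvent estimates of Bandtlow (2004). Its constant grows exponentially with the departure from normality, which itself scales with the edge weights. Their Theorem 3.8 asserts convergence when the eigenvalues stay in a cone. Its proof needs a uniform resolvent bound along a contour, and the location of the eigenvalues alone does not supply one (Example 4.2).

A related question arises for convergence to equilibrium. The singular value gap governs time averages (Chatterjee, 2023) but does not control the heat kernel itself. For the latter, Eberle & Lörler (2026) use the singular value gap of the two-point motion.

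**Contributions:** We show that the eigenvalues do decide transferability when a directed graph with nonnegative weights is compared with a regular diffusion (Definition 3.1). We prove a two-sided estimate whose constants depend neither on the number of nodes nor on the departure from normality. For graphs with uniformly bounded heat semigroups, it gives a necessary and sufficient condition for transferability, and a linear rate under the cone condition. The main step is a spectral theorem: near a regular diffusion, an approximate eigenvalue anywhere on the imaginary axis forces a true eigenvalue at a controlled distance.

## 2. Preliminaries

**Weighted directed graphs:** A graph $G$ has finitely many nodes, edge weights $w_{ij}\ge0$, and node weights $\mu_i>0$ with sum one. Signals lie in $\ell^2(G)$, with $\|f\|^2=\sum_i\mu_i|f(i)|^2$. We use the in-degree Laplacian
$$(Lf)(i)=\mu_i^{-1}\sum_jw_{ij}\,(f(i)-f(j)).$$
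The results carry over to out-degree Laplacians by taking adjoints. Each $e^{-tL}$ is row-stochastic, so
$$M:=\sup_{t\ge0}\|e^{-tL}\|\quad\text{satisfies}\quad 1\le M\le(\min_i\mu_i)^{-1/2}.$$
If $G$ is **balanced**, meaning that in- and out-degree agree at every node, then $M=1$.

**Feature spaces:** We identify the nodes with the cells of a partition of a probability space $(\Omega,\mu)$, where cell $i$ has measure $\mu_i$. Thus $\ell^2(G)\subseteq L^2(\Omega)$. Operators on closed subspaces of $L^2(\Omega)$ are extended by zero on the orthogonal complement. In particular $e^{-tL}$ is identified with $J^\uparrow e^{-tL}J^\downarrow$, where $J^\downarrow$ averages over cells and $J^\uparrow$ is the inclusion.

**Spectral convolutional filters:** A **Laplace transform filter** is $\psi(z)=\int e^{-tz}d\hat\psi(t)$, where $\hat\psi$ is a finite complex measure on $(0,\infty)$. We thus consider only filters that vanish at $+\infty$. Examples are the exponential filters $e^{-kt_0z}$ and the resolvent filters $(z+\lambda)^{-k}$, with $t_0,\lambda>0$ and integers $k\ge1$.

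**Graph convolutional networks:** A network $\Phi(L,X)$ consists of finitely many layers
$$X^\ell=\rho\Big(\sum_{i\in I}\psi_i(L)X^{\ell-1}W_i^\ell+B^\ell\Big).$$
Here $I$ is finite, the biases are constant on $\Omega$, and $\rho$ is pointwise and 1-Lipschitz with $\rho(0)=0$.

## 3. Transferability via Eigenvalues

A resolvent averages diffusion over time. On a directed graph, a signal may circulate so quickly that it disappears from this average, although it hardly decays. Eigenvalues with large imaginary part and small real part produce this effect. We show that they are essentially its only source when the graph is compared with an object of the following kind.

**Definition 3.1.** Let $\Lambda\ge1$ and $d\ge0$. Let $e^{-t\tilde L}$ be a strongly continuous semigroup on a closed subspace of $L^2(\Omega)$. Assume it has a jointly measurable kernel $p_t(x,y)\ge0$ that integrates to one in each variable and satisfies the Chapman–Kolmogorov identity everywhere. We call $\tilde L$ **$(\Lambda,d)$-regular** if
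$$p_t(x,y)\le\Lambda t^{-d/2},\qquad p_t(x,x)\ge\Lambda^{-1}t^{-d/2}\qquad(0<t\le1),\tag{1}$$
$$\|(\tilde L+1-\mathrm i\omega)^{-1}\|\le\Lambda/(1+|\omega|)\qquad(\omega\in\mathbb R).\tag{2}$$

If $\tilde L$ is self-adjoint, (2) holds whenever $\Lambda\ge\sqrt2$. We measure similarity by
$$\delta=\|(L+1)^{-1}-(\tilde L+1)^{-1}\|,\qquad\eta(t)=\|e^{-tL}-e^{-t\tilde L}\|.$$
Fix $a\ge2\Lambda$ and set
$$\Sigma=\{z:|\mathrm{Im}\,z|\le a(1+\mathrm{Re}\,z)\},\qquad\gamma=\min\{\mathrm{Re}\,\lambda:\lambda\in\sigma(L)\setminus\Sigma\}.$$
If all eigenvalues lie in the cone $\Sigma$, then $\gamma=\infty$.

**Theorem 3.2.** *Let $\tilde L$ be $(\Lambda,d)$-regular and $t_*\ge1$. For every directed graph on $\Omega$ and all $0<t\le t_*$,*
$$e^{-\gamma t}-C\,\frac\delta t\ \le\ \eta(t)\ \le\ C\,\frac\delta t+CM^2\exp\!\big(-c\,t\min\{\gamma,1/\delta\}^\alpha\big).$$
*The exponent $\alpha\in(0,1]$ depends only on $\Lambda,d$, and equals $1$ if $d=0$. The constants $c,C>0$ depend only on $\Lambda,d,a,t_*$.*

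Appendix D derives this from the following result, which is proved in Appendix C.

**Theorem 3.3.** *Let $\tilde L$ be $(\Lambda,d)$-regular. There are $c,C>0$, depending only on $\Lambda,d$, with the following property. Let $A$ be a matrix with $|e^{-tA}|\le e^{-tL}$ entrywise for all $t\ge0$. Suppose that $\|Au\|\le r\|u\|$ for some $u\ne0$ and $r\ge1$, and that $\delta\le cr^{-1/\alpha}$. Then $A$ has an eigenvalue of modulus at most $Cr^{1/\alpha}$.*

We apply this to $A=L-\mathrm i\omega$. Perturbation theory around $\tilde L$ only reaches frequencies $|\omega|\lesssim1/\delta$, whereas Theorem 3.3 is uniform in $\omega$.

The proof finds a time scale at which the flow of $A$ nearly vanishes outside some set of nodes, and nearly equals the flow of $L$ on that set after a change of phases. Such phases cancel along closed loops. By (1), closed loops carry substantial weight. A suitable trace is therefore large, and this forces an eigenvalue.

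**Single Filter Transferability:** The two sides of Theorem 3.2 combine into a characterization.

**Corollary 3.4.** *Consider pairs $(L_n,\tilde L_n)$, where every $\tilde L_n$ is $(\Lambda,d)$-regular, $\Lambda,d,a$ are fixed, and $\sup_nM_n<\infty$. The following are equivalent.*

1. *$\delta_n\to0$ and $\gamma_n\to\infty$.*
2. *$\eta_n(t)\to0$ for every $t>0$.*
3. *$\|\psi(L_n)-\psi(\tilde L_n)\|\to0$ for every Laplace transform filter $\psi$.*
4. *$\sup_{\|X\|\le1}\|\Phi(L_n,X)-\Phi(\tilde L_n,X)\|\to0$ for every network with such filters.*
5. *$\delta_n\to0$, and $\eta_n(t)\to0$ for a single $t>0$.*

Under these hypotheses, the cone condition of Koke et al. (2024, Theorem 3.8) is thus sufficient. It becomes necessary once it is relaxed to $\gamma_n\to\infty$.

**Network Transferability:** Under the cone condition the error is linear in $\delta$.

**Corollary 3.5.** *Let $\tilde L$ be $(\Lambda,d)$-regular, let $\sigma(L)\subseteq\Sigma$, and let $\Phi$ use exponential and resolvent filters. There are $c_\Phi,C_\Phi>0$, depending only on $\Phi,\Lambda,d,a$, such that*
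$$\|\Phi(L,X)-\Phi(\tilde L,X)\|\le C_\Phi(1+\|X\|)\,\delta$$
*whenever $0<\delta\le1$ and $\delta^\alpha\log(2M/\delta)\le c_\Phi$.*

For balanced graphs the number of nodes plays no role. For an arbitrary directed graph with $N$ equally weighted nodes we have $M\le\sqrt N$, so $N$ enters only logarithmically, and only in the smallness condition. Both corollaries are proved in Appendix E.

**Example: Graphs discretizing a manifold.** Let $\Omega$ be a closed Riemannian manifold of dimension $d$ with normalized volume. By the standard short-time heat kernel bounds, its Laplace–Beltrami operator is $(\Lambda,d)$-regular for some $\Lambda$. The results apply to any directed graph on any finite partition of $\Omega$, without assumptions on degrees or edge lengths. Two such graphs are compared by the triangle inequality.

**Example: Coarse-graining graphs.** Let $\Omega$ be the node set of $G$, divided into clusters. Let $\tilde L$ be the Laplacian of a balanced graph on the clusters, with aggregated node weights. It is $(\Lambda,0)$-regular, where $\Lambda$ depends only on $\|\tilde L\|$ and the smallest cluster weight. Hence $\alpha=1$, however large and non-normal the clusters are.

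## 4. Sharpness Results

In the first two examples node weights are equal, and $\tilde L=0$ acts on the constants. This one-node reference is $(2,0)$-regular.

**Example 4.1 (Resolvents do not suffice).** On the directed $N$-cycle let $(Lf)(i)=N^{3/2}(f(i)-f(i+1))$. This normal matrix has eigenvalues $N^{3/2}(1-e^{2\pi\mathrm ij/N})$. Hence $\delta=O(N^{-1/2})$, while $\gamma\to0$ and $\eta(t)\to1$ for every $t$. Resolvent filters transfer and exponential filters do not.

**Example 4.2 (Nonnegative weights are needed).** Take $2N+1$ nodes, and let $U$ be the nilpotent shift on $\mathbb R^N$. Let $L$ vanish on constants and act on their orthogonal complement, in a real orthonormal basis, as
$$N(1-U)\otimes1+N\cdot1\otimes\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
This is the Laplacian of a balanced graph with signed weights, and $M=1$. Its eigenvalues $0$ and $N(1\pm\mathrm i)$ lie in $\Sigma$, and $\delta\le1/((\sqrt2-1)N)$. The $j$-th entry of $e^{-tN(1-U)}\mathbb 1$ is the probability that a Poisson variable of mean $tN$ is at most $N-j$. Therefore $\eta(t)\ge\sqrt{1-t}-o(1)$ for $t<1$.

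**Example 4.3 (Uniform regularity and a smaller exponent are needed).** Appendix F constructs balanced graphs with self-adjoint references, $\delta\le1/N$ and $\gamma\ge N/2$. In one version the constant in (1) diverges and $\eta(t)\to1$, so Corollary 3.4 fails without a uniform bound in (1). In another version the reference is heat flow on a fixed circle, and $\eta(t)\ge1-CtN^{2/3}$. Hence Theorem 3.2 cannot hold with $\alpha>2/3$ for this reference.

## 5. Conclusion

Near a regular diffusion, and with bounded heat semigroups, the resolvent distance and the eigenvalues of a directed graph decide whether networks transfer. The exponent $\alpha$ produced by our proof is very small for $d>0$, and its optimal value remains open. We have not treated general intertwining operators or unbounded time intervals.

## A. Notation and Standard Tools

For operators, $\|\cdot\|_j$ is the Schatten $j$-norm, and
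$$\|V\|_{\infty\to2}=\max\{\|Vf\|:f\in\ell^2(G),\ |f|\le1\}.$$
Inequalities between matrices are entrywise. For a set $E$, we write $\mathbb 1_E$ for its indicator and $\chi_E$ for multiplication by it. In products such as $gT\bar g$, functions act by multiplication.

We use the **little Grothendieck theorem** (Pisier, 2012, Section 5) in the following form. For every operator $V$ on $\ell^2(G)$ there is a function $h\ge0$ on the nodes such that
$$\|h\|^2\le2\|V\|_{\infty\to2}^2\qquad\text{and}\qquad\|Vf\|\le\|hf\|\quad\text{for all }f.\tag{3}$$

Write $R(z)=(L-z)^{-1}$ and $\tilde R(z)=(\tilde L-z)^{-1}$, both extended by zero. Put $R=R(-1)$ and $\tilde R=\tilde R(-1)$.

**Lemma A.1.** *Let $z\notin\sigma(\tilde L)$ and $\|1+(z+1)\tilde R(z)\|\le\beta$. If $|z+1|\beta\delta\le1/2$, then $z\notin\sigma(L)$ and $\|R(z)-\tilde R(z)\|\le2\beta^2\delta$.*

*Proof.* By the resolvent identity, $1+(z+1)\tilde R(z)$ is the inverse of $1-(z+1)\tilde R$. A Neumann series shows that $1-(z+1)R$ has an inverse of norm at most $2\beta$. Hence $z\notin\sigma(L)$, and
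$$R(z)-\tilde R(z)=(1-(z+1)R)^{-1}(R-\tilde R)(1-(z+1)\tilde R)^{-1}.\qquad\square$$

## B. Three Lemmata

### B.1. Singular values under domination

The first lemma is a quantitative form of the compact domination theorem of Dodds & Fremlin (1979). Its proof adapts the tensor-square argument of Barak et al. (2011). Buhai et al. (2025) prove a closely related inequality for the negative eigenvalues of a graph.

**Lemma B.1.** *Let $|S|\le T$, $\|T\|\le1$ and $\tau>0$. If $T$ has $k$ singular values above $\tau^2/2$, then $S$ has at most $2k/\tau^2$ singular values above $\tau$.*

*Proof.* After conjugating by $\mathrm{diag}(\mu)^{1/2}$, we may use the standard inner product. Let $u_l,v_l$ $(1\le l\le n)$ be left and right singular vectors for the singular values above $\tau$. Put $a_i=(u_l(i))_l$ and $b_j=(v_l(j))_l$, so that $\sum_ia_ia_i^*=\sum_jb_jb_j^*=\mathrm{Id}_n$. Below, quotients with zero denominator are read as zero. Set
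$$Z_{ij}=\frac{|\langle a_i,b_j\rangle|^2}{|a_i||b_j|}.$$
By Cauchy–Schwarz,
$$(n\tau)^2\le\Big(\sum_{i,j}T_{ij}|\langle a_i,b_j\rangle|\Big)^2\le\Big(\sum_{i,j}T_{ij}|a_i||b_j|\Big)\sum_{i,j}T_{ij}Z_{ij}\le n\sum_{i,j}T_{ij}Z_{ij}.$$

Define $\mathcal Af=\sum_if(i)a_ia_i^*/|a_i|$, with the Frobenius norm on the target space, and define $\mathcal B$ likewise from the $b_j$. Then $Z=\mathcal A^*\mathcal B$ and $\|\mathcal A\|_2^2=\|\mathcal B\|_2^2=n$. Both maps are contractions, because
$$\|\mathcal A^*Y\|^2=\sum_i\frac{|a_i^*Ya_i|^2}{|a_i|^2}\le\sum_i|Ya_i|^2=\|Y\|_2^2.$$
Thus $\|Z\|\le1$ and $\|Z\|_1\le n$. Split $T$ into a part of trace norm at most $k$ and a part of operator norm at most $\tau^2/2$. This gives $n\tau^2\le k+n\tau^2/2$. $\square$

### B.2. Structure at a stationary scale

Let $|e^{-tA}|\le e^{-tL}$ for all $t\ge0$. For $s>0$ put
$$T_s=s(L+s)^{-1},\qquad S_s=s(A+s)^{-1},\qquad m(s)=\|S_s\|_{\infty\to2}^2.$$
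Taking Laplace transforms gives $|S_s|\le T_s$. Since $T_s$ is row-stochastic, $S_s$ contracts the maximum norm, and $0<m(s)\le1$. For $\theta=s/s'\le1$ we have $S_s=S_{s'}(\theta+(1-\theta)S_s)$. Hence $m$ is nondecreasing.

Wielandt (1950) showed that a matrix dominated by an irreducible nonnegative matrix of the same spectral radius arises from it by a change of phases. The next lemma gives a similar conclusion, approximately and on a subset, wherever $m$ is nearly constant.

**Lemma B.2.** *Let $0<\varepsilon<1$ and $m=m(\varepsilon s)$. Assume that $m(s/\varepsilon)\le(1+\varepsilon)m$, and that $\|T_b^*\mathbb 1-\mathbb 1\|\le\varepsilon m$ for $b\in\{s,s/\varepsilon\}$. Then there are a node set $E$ and a function $g$ with $|g|=\mathbb 1_E$ such that*
$$|\mu(E)-m|+\|\chi_ET_s\chi_{E^c}\|_{\infty\to2}^2+\|S_s-gT_s\bar g\|_{\infty\to2}^2\le C\varepsilon^{1/4}m,$$
*where $C$ is an absolute constant.*

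*Proof.* For $b\in\{s,s/\varepsilon\}$, draw a node $i$ from $\mu$ and then a node $j$ from row $i$ of $T_b$. Given $i,j$, draw a complex number $\xi$ of modulus one with mean $(S_b)_{ij}/(T_b)_{ij}$. Then $(S_bf)(i)=\mathbb E[\xi f(j)\mid i]$. Define the seminorm
$$[f]_b=\big(\mathbb E|f(i)-\xi f(j)|^2\big)^{1/2}.$$
The law of $j$ has density $T_b^*\mathbb 1$ with respect to $\mu$. For $|f|\le1$ we therefore have $\mathbb E|f(j)|^2\le\|f\|^2+\varepsilon m$, and so
$$[f]_b^2\le2\|f\|\|f-S_bf\|+\varepsilon m,\qquad[f]_b\le2\|f\|+\sqrt{\varepsilon m}.\tag{4}$$

Let $|h|\le1$ and $0<b'\le\varepsilon b$. The identity $(1-S_b)S_{b'}=(b'/b)S_b(1-S_{b'})$ gives $\|(1-S_b)S_{b'}h\|\le2\varepsilon\sqrt{2m}$. Since $\|S_{b'}h\|\le\sqrt{2m}$, (4) yields
$$[S_{b'}h]_b\le3\sqrt{\varepsilon m}.\tag{5}$$
Jensen's inequality gives $\|u-S_bu\|\le[u]_b$. Hence every $u$ with $|u|\le1$ satisfies
$$\|u\|\le\sqrt{(1+\varepsilon)m}+[u]_{s/\varepsilon}.\tag{6}$$

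*Construction of $g$.* Choose $f=S_{\varepsilon s}h$ with $|h|\le1$ and $\|f\|^2=m$. Put
$$E=\{|f|\ge1/2\},\qquad g=\mathbb 1_Ef/|f|,\qquad u=f/\max\{|f|,1/2\}.$$
The map $z\mapsto z/\max\{|z|,1/2\}$ is 2-Lipschitz and commutes with rotations. Thus (5) gives $[u]_{s/\varepsilon}\le6\sqrt{\varepsilon m}$, and (6) gives $\|u\|^2\le(1+C\sqrt\varepsilon)m$. Pointwise we have $|f-g|^2\le|u|^2-|f|^2$, so $\|f-g\|^2\le C\sqrt\varepsilon\,m$. Together with (4) and (5), this shows for both values of $b$ that
$$|\mu(E)-m|\le C\varepsilon^{1/4}m,\qquad[g]_b\le C\varepsilon^{1/4}\sqrt m.\tag{7}$$
Moreover,
$$|\mathbb 1_E(i)-\mathbb 1_E(j)|\le|g(i)-\xi g(j)|.\tag{8}$$
In particular $\|\chi_ET_s\chi_{E^c}\|_{\infty\to2}\le[g]_s$.

*Comparison on $E$.* Now let $h$ be any function with $|h|\le1$. For $i\in E$ we have $|\xi-g(i)\overline{g(j)}|=|g(i)-\xi g(j)|$. Jensen's inequality gives
$$\|\chi_E(S_s-gT_s\bar g)h\|\le[g]_s.$$

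*Comparison outside $E$.* Here $gT_s\bar gh$ vanishes. Put $u'=g+\chi_{E^c}S_sh$, so that $|u'|\le1$. By (5), (7) and (8),
$$[u']_{s/\varepsilon}\le2[g]_{s/\varepsilon}+[S_sh]_{s/\varepsilon}\le C\varepsilon^{1/4}\sqrt m.$$
Now (6) gives
$$\mu(E)+\|\chi_{E^c}S_sh\|^2=\|u'\|^2\le(1+C\varepsilon^{1/4})m.$$
By (7), $\|\chi_{E^c}S_sh\|^2\le C\varepsilon^{1/4}m$. $\square$

### B.3. Traces force eigenvalues

The third lemma is a standard perturbation determinant estimate.

**Lemma B.3.** *Let $Y=F+Z$ be operators of finite rank, with $\|Y\|\le2$, $\operatorname{rank}F\le n$ and $\|Z\|\le\theta$, where $0<\theta\le1$. If $Y$ has no eigenvalue of modulus at least $2\theta$, then*
$$|\operatorname{tr}(Y^9-Z^9)|\le18\,n\,(2\theta)^9\log(4/\theta).$$

*Proof.* On $|\zeta|\le1/(2\theta)$, the function
$$D(\zeta)=\frac{\det(1-\zeta Y)}{\det(1-\zeta Z)}=\det\big(1-\zeta(1-\zeta Z)^{-1}F\big)$$
is holomorphic and has no zeros. It satisfies $D(0)=1$ and $|D|\le(4/\theta)^n$. The ninth Taylor coefficient of $\log D$ is $-\operatorname{tr}(Y^9-Z^9)/9$. Now apply Carathéodory's inequality: if $\varphi$ is holomorphic on $|\zeta|<\varrho$ with $\varphi(0)=0$ and $\mathrm{Re}\,\varphi\le H$, its $k$-th Taylor coefficient has modulus at most $2H\varrho^{-k}$. $\square$

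## C. Proof of Theorem 3.3

We use a small number $\varepsilon>0$, which is fixed at the end in terms of $\Lambda,d$. Constants $c,C$ depend only on $\Lambda,d$, while $C_\varepsilon$ may also depend on $\varepsilon$. Set
$$q=\lfloor d/2\rfloor+1,\qquad\kappa=\frac{\log(1/\varepsilon)}{\log(1+\varepsilon)},\qquad\frac1\alpha=1+\Big(\kappa+\frac12\Big)d.$$
We assume $\delta\le c_1r^{-1/\alpha}$, where $c_1$ is sufficiently small in terms of $\Lambda,d,\varepsilon$.

**Step 1: The reference kernel.** For $s\ge1$ put $\tilde T_s=s(\tilde L+s)^{-1}$ and $K_s=\tilde T_s^{\,q}$. The kernel of $K_s$ is the mean of $p_{\tau/s}$, where $\tau$ has the Gamma distribution of shape $q$ and rate one. For $K_s^9$ the shape is $9q$.

We have $q>d/2$, and Chapman–Kolmogorov gives $p_t\le\Lambda$ for $t\ge1$. So (1) yields
$$0\le K_s(x,y)\le Cs^{d/2},\qquad K_s^9(x,x)\ge cs^{d/2},\qquad\|K_s\chi_E\|_2^2\le Cs^{d/2}\mu(E)\tag{9}$$
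for every measurable $E$. The second bound comes from the event $\tau\le1$. The third follows from the first, because $K_s$ is doubly stochastic.

If $s\delta\le1/8$, Lemma A.1 with $z=-s$ and $\beta=2$ gives
$$\|T_s-\tilde T_s\|\le8s\delta,\qquad\|S_s\|\le\|T_s\|\le2,\qquad\|T_s^q-K_s\|\le Cs\delta.\tag{10}$$

**Step 2: A lower bound on $m$.** Normalize $\|u\|=1$, and put $s_0=2^{q+5}r$. Since $1-S_{s_0}=S_{s_0}A/s_0$, both $\|u-S_{s_0}u\|$ and $\|u-S_{s_0}^qu\|$ are at most $1/16$.

By Jensen's inequality and (9), $K_{s_0}|u|\le H$ pointwise, where $H=Cs_0^{d/4}$. Hence
$$|S_{s_0}^qu|\le T_{s_0}^q|u|\le H+\big|(T_{s_0}^q-K_{s_0})|u|\big|.$$
For small $c_1$, the last term has norm at most $1/16$. Truncating the modulus of $S_{s_0}^qu$ at $H$ thus gives $u'\in\ell^2(G)$ with $|u'|\le H$ and $\|u-u'\|\le1/8$. Then $\|S_{s_0}u'\|\ge1/2$, so
$$m(s_0)\ge\frac1{4H^2}\ge cr^{-d/2}.$$

**Step 3: A stationary scale.** Let $j\ge0$ be the least integer with
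$$m(\varepsilon^{-2j-2}s_0)\le(1+\varepsilon)\,m(\varepsilon^{-2j}s_0).$$
Since $m(\cdot)\le1$, it exists and satisfies $(1+\varepsilon)^j\le1/m(s_0)$. Put $s=\varepsilon^{-2j-1}s_0$ and $m=m(\varepsilon s)$. Then
$$s\le C_\varepsilon r^{1+\kappa d},\qquad m\ge cr^{-d/2}.\tag{11}$$

We now drop the subscript $s$ and write $v=s^{d/2}$. By (10), (11) and the choice of $\alpha$, a small $c_1$ ensures
$$8s\delta/\varepsilon\le\varepsilon m,\qquad\|T^q-K\|\le\varepsilon^2/128.\tag{12}$$
As $\tilde T_b^*\mathbb 1=\mathbb 1$, (10) and (12) verify the hypotheses of Lemma B.2. It provides $E$ and $g$, and for small $\varepsilon$ we have $m/2\le\mu(E)\le2m$.

The operator
$$U:=\chi_ET^q-(\chi_ET)^q\chi_E=\sum_{l=1}^q(\chi_ET)^l\chi_{E^c}T^{q-l}$$
satisfies $\|U\|_{\infty\to2}\le C\varepsilon^{1/8}\sqrt m$. Indeed, each summand contains the factor $\chi_ET\chi_{E^c}$. The factors to its right contract the maximum norm, and those to its left have norm at most 2. Telescoping $S^q-(gT\bar g)^q$ gives the same bound for this difference.

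Put $V=S^q-gT^q\bar g$. Since $gT^q\bar g-(gT\bar g)^q=gU\bar g$ and $\chi_ET^q\chi_{E^c}=U\chi_{E^c}$, we obtain
$$|V|\le2T^q,\qquad\|V\|_{\infty\to2}^2\le C\varepsilon^{1/4}m,\qquad\langle\mathbb 1_E,T^q\mathbb 1_{E^c}\rangle\le C\varepsilon^{1/8}m.\tag{13}$$

**Step 4: $V$ has few large singular values.** We claim that for every $\tau\ge\varepsilon$,
$$\#\{\text{singular values of }V\text{ above }\tau\}\le C\varepsilon^{1/4}vm\,\tau^{-8}.\tag{14}$$
Take $h$ from (3), and let $E'=\{h>\tau/2\}$. Then
$$\|V\chi_{(E')^c}\|\le\tau/2,\qquad\mu(E')\le C\varepsilon^{1/4}m\,\tau^{-2}.$$
It therefore suffices to count the singular values of $V\chi_{E'}/4$ above $\tau/8$. This matrix is dominated by the contraction $T^q\chi_{E'}/2$. By Lemma B.1 the count is at most $128k/\tau^2$, where $k$ is the number of singular values of $T^q\chi_{E'}$ above $\tau^2/64$.

By (12), $K\chi_{E'}$ has at least $k$ singular values above $\tau^2/128$. So (9) gives $k\le Cv\mu(E')\tau^{-4}$, which proves (14).

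**Step 5: A large trace.** Put $K'=gK\bar g$. The phases cancel along closed loops, so
$$\operatorname{tr}K'^9=\int_{E^9}K(x_0,x_1)K(x_1,x_2)\cdots K(x_8,x_0)\,d\mu^{\otimes9}.$$
If we require only $x_0\in E$, the integral is at least $cv\mu(E)$ by (9). Each additional loop has a step from $E$ to $E^c$. Since $K^8(y,x)\le Cv$, these loops contribute at most $Cv\langle\mathbb 1_E,K\mathbb 1_{E^c}\rangle$.

Using $K\mathbb 1=T^q\mathbb 1=\mathbb 1$, (12) and (13), we find
$$\langle\mathbb 1_E,K\mathbb 1_{E^c}\rangle\le\langle\mathbb 1_E,T^q\mathbb 1_{E^c}\rangle+\|K-T^q\|\,\mu(E)\le C\varepsilon^{1/8}m.$$
Therefore
$$\operatorname{tr}K'^9\ge(c-C\varepsilon^{1/8})\,vm.\tag{15}$$

**Step 6: An eigenvalue.** We have $S^q=K'+V+g(T^q-K)\bar g$. Obtain $F_1$ from $K'$, and $F_2$ from $V$, by keeping only the singular values above $\varepsilon$. Put $F=F_1+F_2$ and $Z=S^q-F$. Both have finite rank, and $\|Z\|\le3\varepsilon$.

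From $\|K'\|\le1$, $\|K'\|_2^2\le Cvm$ and (14), we get
$$n:=\operatorname{rank}F\le C\varepsilon^{-8}vm,\qquad\|K'\|_9^9\le Cvm,\qquad\|K'-F_1\|_9^9\le C\varepsilon^7vm.$$
For $F_2$, the bound (14) holds for every $\tau>0$. Integrating it against $9\tau^8d\tau$ over $(0,4]$ gives $\|F_2\|_9^9\le C\varepsilon^{1/4}vm$. Hence $\|F\|_9^9\le Cvm$, and Hölder's inequality for Schatten norms yields
$$|\operatorname{tr}F^9-\operatorname{tr}K'^9|\le C\varepsilon^{1/36}vm.\tag{16}$$

In the expansion of $(F+Z)^9$, consider a word with $l$ factors $F$, where $1\le l\le8$. Its trace has modulus at most
$$\|F\|_l^l\,\|Z\|^{9-l}\le\|F\|_9^l\,(3\varepsilon n^{1/9})^{9-l}\le C\varepsilon^{1/9}vm.$$
Together with (15) and (16), this gives
$$|\operatorname{tr}(S^{9q}-Z^9)|\ge(c-C\varepsilon^{1/36})\,vm.$$
If $S^q$ had no eigenvalue of modulus at least $6\varepsilon$, Lemma B.3 would bound the left side by $C\varepsilon\log(2/\varepsilon)\,vm$. Since $vm>0$, we can fix $\varepsilon=\varepsilon(\Lambda,d)$ so small that this is impossible.

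Thus $A$ has an eigenvalue $\lambda$ with $|s/(\lambda+s)|^q\ge6\varepsilon$. By (11), $|\lambda|\le C_\varepsilon r^{1/\alpha}$. $\square$

## D. Proof of Theorem 3.2

If $\delta=0$, the two semigroups coincide and (17) below gives $\gamma=\infty$. So let $\delta>0$. Constants may now depend on $\Lambda,d,a,t_*$.

**Low frequencies.** Write $\omega=\mathrm{Im}\,z$, and let $\Sigma'=\{z:0\le a(1+\mathrm{Re}\,z)\le|\omega|\}$. By (2) and a Neumann series, on $\Sigma'$ we have
$$\|\tilde R(z)\|\le\frac{2\Lambda}{1+|\omega|},\qquad\|1+(z+1)\tilde R(z)\|\le5\Lambda.\tag{17}$$
Put $\omega_*=1/(20\Lambda\delta)$. Lemma A.1 gives
$$z\notin\sigma(L)\quad\text{and}\quad\|R(z)-\tilde R(z)\|\le50\Lambda^2\delta\qquad(z\in\Sigma',\ |\omega|\le\omega_*).\tag{18}$$
By Fourier inversion,
$$te^{-tL}=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=-1}e^{-tz}R(z)^2\,dz,\tag{19}$$
and likewise for $\tilde L$. Both integrals converge absolutely. Note that $R(z)^2$ is the derivative of $R(z)$.

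**Lower bound.** We may assume $\gamma<\infty$. Let $u$ be a unit eigenvector for an eigenvalue $\lambda\notin\Sigma$ with $\mathrm{Re}\,\lambda=\gamma\ge0$. By (18), $|\mathrm{Im}\,\lambda|>\omega_*$. Hence $\|\tilde Ru\|\le\delta+|\lambda+1|^{-1}\le C\delta$. Since $\tilde R(z)=(1+(z+1)\tilde R(z))\tilde R$, (17) gives $\|\tilde R(z)u\|\le C\delta$ on $\partial\Sigma$.

In (19) for $\tilde L$, move the contour to $\partial\Sigma$ and integrate by parts. This gives
$$\|e^{-t\tilde L}u\|\le\frac1{2\pi}\int_{\partial\Sigma}|e^{-tz}|\,\|\tilde R(z)u\|\,|dz|\le C\delta/t.$$
As $\|e^{-tL}u\|=e^{-\gamma t}$, the lower bound follows.

**High frequencies.** Put $\vartheta=\min\{\gamma,1/\delta\}$ and $b=c_0\vartheta^\alpha$, for a small constant $c_0\le1$. If $b\le\max\{1,1/t\}$, then $bt\le t_*$, and the upper bound follows from $\eta(t)\le2M$.

Assume therefore that $b>\max\{1,1/t\}$. Then $\vartheta>1$ and $b\le c_0/\delta$. For small $c_0$ this gives $2a\le a(1+b)\le\omega_*$.

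Let $|\omega|\ge\omega_*$. The distance from $\mathrm i\omega$ to $\Sigma$ is at least $(|\omega|-a)/(1+a)\ge\omega_*/(4a)$. Eigenvalues outside $\Sigma$ have real part at least $\gamma$. Thus
$$\operatorname{dist}(\mathrm i\omega,\sigma(L))\ge\vartheta/(80\Lambda a).$$
Apply Theorem 3.3 to $A=L-\mathrm i\omega$ and $r=2b$, for which $r^{1/\alpha}=(2c_0)^{1/\alpha}\vartheta$. For small $c_0$, its hypothesis on $\delta$ holds and its conclusion fails. Hence $\|Au\|>2b\|u\|$ for all $u\ne0$. It follows that
$$\|R(z)\|\le1/b\qquad(|\mathrm{Re}\,z|\le b,\ |\omega|\ge\omega_*).\tag{20}$$

**Upper bound.** By (17), (18) and (20), both resolvents are holomorphic on $\Sigma'\cap\{\mathrm{Re}\,z\le b\}$, and they are $O(1/|\omega|)$ there as $|\omega|\to\infty$. In (19) we may thus move the contour to $\Gamma_1\cup\Gamma_2$, where
$$\Gamma_1=\partial\Sigma\cap\{\mathrm{Re}\,z\le b\},\qquad\Gamma_2=\{b+\mathrm i\omega:|\omega|\ge a(1+b)\}.$$
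On $\Gamma_1$, integration by parts and (18) give
$$\Big\|\int_{\Gamma_1}e^{-tz}\big(R(z)^2-\tilde R(z)^2\big)dz\Big\|\le C\delta\Big(e^{-bt}+t\int_{\Gamma_1}|e^{-tz}||dz|\Big)\le C\delta.$$

On $\Gamma_2$ both resolvents have norm at most $C/b$, again by (17), (18) and (20). We use the Plancherel argument from the Gearhart–Prüss theorem (Engel & Nagel, 2000, Chapter V). The resolvent identity gives $\|R(b+\mathrm i\omega)f\|\le C\|R(-b+\mathrm i\omega)f\|$ on $\Gamma_2$, and
$$\int_{\mathbb R}\|R(-b+\mathrm i\omega)f\|^2d\omega=2\pi\int_0^\infty e^{-2b\tau}\|e^{-\tau L}f\|^2d\tau\le\frac{\pi M^2}b\|f\|^2.$$
The same holds for the adjoints. Since $|\langle h,R(z)^2f\rangle|\le\|R(z)^*h\|\|R(z)f\|$, Cauchy–Schwarz yields
$$\Big\|\int_{\Gamma_2}e^{-tz}R(z)^2dz\Big\|\le CM^2e^{-bt}/b.$$
For $\tilde L$ this holds with $M$ replaced by 1. Altogether $t\eta(t)\le C\delta+CM^2e^{-bt}/b$. As $bt>1$, the upper bound follows. $\square$

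## E. Proof of Corollaries 3.4 and 3.5

We first recall the usual layerwise estimate (cf. Koke et al., 2024, Theorem E.1). Suppose that $\Delta:=\max_i\|\psi_i(L)-\psi_i(\tilde L)\|\le1$. Then all filter operators have norm at most $\beta=1+\max_i|\hat\psi_i|((0,\infty))$. With $W=\max_\ell\sum_i\|W_i^\ell\|$, the hidden features satisfy
$$\|X^\ell-\tilde X^\ell\|\le W\big(\beta\|X^{\ell-1}-\tilde X^{\ell-1}\|+\Delta\|\tilde X^{\ell-1}\|\big),\qquad\|\tilde X^\ell\|\le W\beta\|\tilde X^{\ell-1}\|+\|B^\ell\|.$$
By induction,
$$\|\Phi(L,X)-\Phi(\tilde L,X)\|\le C_\Phi(1+\|X\|)\,\Delta.\tag{21}$$

*Proof of Corollary 3.4.* The upper bound of Theorem 3.2 gives 1 ⇒ 2. Since $\|\psi(L_n)-\psi(\tilde L_n)\|\le\int\eta_n\,d|\hat\psi|$ and $\eta_n\le2M_n$, dominated convergence gives 2 ⇒ 3. Estimate (21) gives 3 ⇒ 4. Single layers with $\rho(z)=z$ and the filters $(z+1)^{-1}$ and $e^{-tz}$ give 4 ⇒ 5. The lower bound of Theorem 3.2 gives 5 ⇒ 1. $\square$

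*Proof of Corollary 3.5.* The hypothesis gives $\delta^\alpha\le c_\Phi/\log2$, so a small $c_\Phi$ makes $\delta$ small. Lemma A.1 at $z=-\lambda$ then bounds the error of each resolvent filter by $C_\Phi\delta$.

For an exponential filter $e^{-tz}$, we use Theorem 3.2 with $\gamma=\infty$. If $c_\Phi\le ct/2$, then
$$M^2\exp(-ct\delta^{-\alpha})\le M^2\big(\delta/(2M)\big)^2\le\delta.$$
Thus $\Delta\le C_\Phi\delta\le1$, and (21) applies. $\square$

## F. Further Discussion of Example 4.3

The construction uses the triangular structure of one-sided Fourier potentials, known from Gasymov (1980). Let $N$ be large and $\nu>0$. Let $Q$ be a prime that is sufficiently large in terms of $N$ and $\nu$. Divide $\Omega=(\mathbb R/\mathbb Z)^2$ into $Q^2$ squares, indexed by $(x,y)\in\mathbb Z_Q^2$, and set
$$\begin{aligned}(Lf)(x,y)={}&\nu Q^2\big(2f(x,y)-f(x+1,y)-f(x-1,y)\big)\\&+NQ\big(f(x,y)-f(x,y+1)\big)+N\big(f(x,y)-f(x,y+x)\big).\end{aligned}$$
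Each move permutes the nodes, so the graph is balanced. Let $\tilde L=-\nu\partial^2$ act on the functions of the first coordinate alone.

On functions $u(x)e^{2\pi\mathrm iky/Q}$, the Laplacian acts as
$$L_k=L_0+\beta_k+N(1-e^{2\pi\mathrm ikx/Q}),\qquad\beta_k=NQ(1-e^{2\pi\mathrm ik/Q}),$$
where $L_0\ge0$ is the scaled Laplacian of the undirected cycle.

**Resolvents.** As $Q\to\infty$, the resolvent of $L_0$ converges in norm to that of $\tilde L$. This follows by comparing finitely many Fourier modes, since the remaining eigenvalues are uniformly large. For $k\ne0$ we have $|\beta_k|\ge4N$ and $\mathrm{Re}\,\beta_k\ge0$. The last summand of $L_k$ has norm at most $2N$, so $\|(L_k+1)^{-1}\|\le1/(2N)$. Hence $\delta\le1/N$.

**Eigenvalues.** For $k\ne0$, multiplication by $e^{2\pi\mathrm ikx/Q}$ permutes the Fourier basis in a single cycle. So $\beta_k+\lambda$ is an eigenvalue of $L_k$ exactly when
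$$\prod_{j=0}^{Q-1}\big(N+4\nu Q^2\sin^2(\pi j/Q)-\lambda\big)=N^Q.$$
Suppose $\mathrm{Re}\,\lambda\le N/2$. Then every factor has modulus at least $N/2$, and for large $Q$ more than half of them have modulus above $2N$. This contradicts the equation. Since $L_0$ has nonnegative eigenvalues, $\gamma\ge N/2$ for every choice of $a$.

**Heat kernels.** Let $u$ sample a fixed smooth bump, rescaled to the interval $|x/Q|\le h$. Put $f=u(x)e^{2\pi\mathrm iy/Q}$, so that $e^{-t\tilde L}f=0$. Since $\mathrm{Re}\,\beta_1\to0$ as $Q\to\infty$, for large $Q$ we have
$$\|(L-\mathrm i\,\mathrm{Im}\,\beta_1)f\|\le C(\nu h^{-2}+Nh)\|f\|.$$
As $e^{-tL}$ is a contraction, $\eta(t)\ge1-Ct(\nu h^{-2}+Nh)$.

The choice $\nu=N^{-5}$, $h=N^{-2}$ gives $\eta(t)\to1$ for every $t>0$. The choice $\nu=1$, $h=N^{-1/3}$ gives $\eta(t)\ge1-CtN^{2/3}$, with a fixed $(\Lambda,1)$-regular reference. At $t=N^{-2/3}/(2C)$ we then have $\eta(t)\ge1/2$, whereas the upper bound of Theorem 3.2 would tend to zero for any $\alpha>2/3$. $\square$
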